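# Threshold inequalities for the multi-level lot sizing problem with flexible production sequences

Claude

*Autonomous unpublished manuscript*

This paper strengthens the echelon inequalities of Begnaud, Benjaafar and Miller for multi-level lot sizing with alternative recipes. As in their work, the product structure is acyclic and each task has one output. Their inequalities are extended to a class, called threshold inequalities, with arbitrary non-negative coefficients on opening stock, production and setups. The new class can raise the linear programming bound by an unbounded factor. It is NP-hard to separate, yet one explicit linear program implies all of it. This program has polynomial size for assembly structures of any depth and for general structures with a fixed number of levels. For one period, $n$ items and tasks, and $L$ levels, the worst-case size needed to imply the class is shown to be $n^{\Theta(L)}$, provided that $L$ exceeds a constant and $n$ exceeds a fixed power of $L$.

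**Keywords:** Production planning, lot sizing, echelon inventory, flexible production sequences, extended formulations

## 1. Introduction

We study a lot sizing problem in which items are made from other items by tasks, and several tasks with different inputs may yield the same item. A plan must meet demand in every period at the least total cost of production, setups and inventory. Begnaud *et al.* (2009) introduced this multi-level flexible production lot sizing problem (MLFP). Their main result, their Theorem 3, is a family of echelon inequalities. Each inequality selects one item and counts the least amount of it that every other item must contain.

Flexibility can make this count vanish. If a product can be built from either of two components, then it need not contain either one, and the echelon inequalities of both components are vacuous. One of the two must nevertheless be obtained. Expressing this requires inequalities that cover several items and tasks together, and there are exponentially many such combinations.

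We obtain three results.

1. We compute a valid right-hand side for any non-negative coefficients on opening stock, production and setups (Theorem 2). The resulting *threshold inequalities* imply the echelon inequalities and can be stronger by an unbounded factor. When the production coefficients are non-increasing in time, the right-hand side is the best one that holds in the uncapacitated relaxation if only the largest setup term is counted.
2. Separation is NP-hard (Theorem 4), but a single Linear Program (LP) implies every threshold inequality (Theorem 3). Its size is quadratic in the horizon. It is polynomial for assembly structures and for structures with a fixed number of levels.
3. In general this LP has size $n^{O(L)}T^2$, for $n$ items and tasks, $L$ levels and $T$ periods. For large $L$ and $n$ above a fixed power of $L$, the exponent is optimal up to a constant factor. This remains so if the inequalities need only hold within a constant factor (Theorem 5).

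Echelon inventory goes back to Clark and Scarf (1960). For fixed production sequences, it carries the $(l,S)$ inequalities of Barany *et al.* (1984) over to multi-level systems; see Belvaux and Wolsey (2001). Afentakis and Gavish (1986) unfold a general product structure into a tree. Rardin and Wolsey (1993) describe the projection of the multicommodity formulation of fixed-charge network flow. Inequalities that couple levels are given by Zhang *et al.* (2012) and Zhao and Zhang (2020) for serial systems, and by Van Vyve *et al.* (2014) for two-level distribution systems. The last three papers do not treat alternative recipes.

For flexible systems, Gaglioppa *et al.* (2008) derive echelon inequalities for a scheduling model, and Velez *et al.* (2013) propagate demand to bound the number and size of batches. Lang and Domschke (2010) and Wei *et al.* (2019) study formulations and solution methods for lot sizing with substitution.

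The work closest in method concerns 0/1 sets. Fiorini *et al.* (2021) use a monotone Boolean formula for such a set to build an LP that implies all its valid inequalities of bounded pitch. They build on Hrubeš (2012) and Göös *et al.* (2018); see also Bazzi *et al.* (2017). Our rule of adding over alternatives and taking a maximum over inputs is in the same spirit. Here, however, the inequalities contain stock and production variables, the recipes have arbitrary quantities, and the setup coefficients may be arbitrarily small relative to the right-hand side. To our knowledge, no earlier formulation for flexible sequences has been shown to imply such a class.

Section 2 states the model. Section 3 develops the inequalities and the LP. Section 4 treats several machines and several outputs. Section 5 proves the hardness and size bounds, and Section 6 concludes.

## 2. Description and model formulation: the single-machine case

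Let $R$ be the set of items and $N$ the set of tasks, and let $n=|R|+|N|$. A run of task $i$ takes time $\alpha_i>0$, consumes $\rho^{i,h}\ge0$ units of each item $h$, and yields $\sigma^i>0$ units of one item $o(i)$. Item $h$ is an *input* of $i$ if $\rho^{i,h}>0$. A task without inputs is a *purchase*. We write $O(r)=\{i:o(i)=r\}$.

Period $t$ has demands $d_t^r\ge0$ and capacity $C_t$. Let $U_t^i=\lfloor C_t/\alpha_i\rfloor$. The variables are the numbers of runs $x_t^i$, the setups $y_t^i$ and the stocks $s_t^r$, with $s_0\ge0$ given. The MLFP minimizes a linear cost subject to

$$s_t^r=s_{t-1}^r+\sum_{i\in O(r)}\sigma^ix_t^i-\sum_{i\in N}\rho^{i,r}x_t^i-d_t^r, \tag{1}$$

$$\sum_{i\in N}\alpha_ix_t^i\le C_t,\qquad x_t^i\le U_t^iy_t^i, \tag{2}$$

$$x_t^i\in\mathbb Z_+,\qquad y_t^i\in\{0,1\},\qquad s_t^r\ge0, \tag{3}$$

for all $r$, $i$ and $t=1,\dots,T$.

A *chain* is a sequence $r_0,i_1,r_1,i_2,\dots$, ending in an item or a task, such that $i_j\in O(r_{j-1})$ and $r_j$ is an input of $i_j$. We assume that no chain repeats an item. The number of *levels* $L\ge1$ is the largest number of tasks in a chain.

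Let $P$ be the number of chains, so that $P\le n^{O(L)}$. In an *assembly* structure each item is an input of at most one task, although several tasks may produce it. A chain is then determined by its two ends, and $P\le n^2$.

The *uncapacitated relaxation* $X_k$ consists of the real non-negative $s$ and $x$ and binary $y$ such that, for $t\ge k$, Equation (1) holds and $x_t^i=0$ whenever $y_t^i=0$. The opening stock $s_{k-1}\ge0$ is a variable in $X_k$. Every inequality valid for $X_k$ is valid for the MLFP.

## 3. Valid inequalities

We begin with a subclass that stays close to the echelon inequalities. We then give the general class and an LP that implies it.

### 3.1. Weighted echelon inequalities

For weights $a\in\mathbb R_+^R$, define

$$\gamma_i=\max\Big\{0,\ \sigma^ia^{o(i)}-\sum_h\rho^{i,h}a^h\Big\},\qquad N(a)=\{i:\gamma_i>0\},\qquad D_{t,l}=\sum_{u=t}^l a\cdot d_u .$$

**Theorem 1.** *For all $a\ge0$, $1\le k\le l\le T$, and partitions $(S,\bar S)$ of $N(a)\times[k,l]$, the following Weighted Echelon Inequality is valid for the MLFP:*

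$$a\cdot s_{k-1}+\sum_{(i,t)\in S}\gamma_ix_t^i+\sum_{(i,t)\in\bar S}D_{t,l}\,y_t^i\ \ge\ D_{k,l}. \tag{4}$$

This is an $(l,S)$ inequality for a weighted sum of items. We derive it from Theorem 2 below.

To recover the theorem of Begnaud *et al.* (2009), fix an item $r$ and use their minimum coefficients of transformation as weights. These are $a^r=1$ and, for $g\ne r$,

$$a^g=\min_{i\in O(g)}\sum_h\rho^{i,h}a^h/\sigma^i,$$

with $a^g=0$ if $O(g)$ is empty. Then $N(a)=O(r)$, and $\gamma_i=\sigma^i$ on $O(r)$. Put $(i,t)$ in $S$ when $U_t^i\sigma^i<D_{t,l}$, and apply $x_t^i\le U_t^iy_t^i$. The result is their echelon inequality

$$a\cdot s_{k-1}+\sum_{t=k}^l\sum_{i\in O(r)}\min\{D_{t,l},U_t^i\sigma^i\}\,y_t^i\ \ge\ D_{k,l}. \tag{5}$$

**Example 1.** Let $T=1$, $s_0=0$, $m\ge2$, $C_1=3m$ and $\alpha_i=\sigma^i=1$. One unit of item $g$ is demanded. It can be made from $m$ units of $h_1$, or from one unit of any of $h_2,\dots,h_m$. Each $h_j$ can be made from one unit of $e$ or one unit of $f$. The purchases of $e$ and $f$ have setup cost 1, and all other costs are zero. The optimal cost is 1.

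Split every requirement equally among its recipes. Set $y=1/m$ for the two purchases and $y=1$ elsewhere. This fractional plan satisfies (1) and (2) and costs $2/m$. It satisfies all inequalities (5) and their $(l,S)$ versions, because $a^g=0$ for every $r\ne g$.

The plan also satisfies two natural multicommodity setup constraints. Each chain from $g$ to a purchase carries a fraction $1/(2m)\le y$ of the demand. Each purchase has $x\le my$, where $m$ is the most that any production sequence needs.

In contrast, (4) with all weights equal to 1 and $S=\emptyset$ says that the two purchase setups sum to at least 1. It raises the bound by a factor of at least $m/2$ in a system with three levels.

### 3.2. Threshold inequalities

Fix a period $k$ and non-negative coefficients $a=(a^r)$, $b=(b_t^i)$ and $c=(c_t^i)$, where $k\le t\le T$. Given a threshold $\theta\ge0$, call the pair $(i,t)$ *open* if $b_t^i\le\theta$, and *closed* otherwise. For an open pair, let

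$$\bar c_t^i(\theta)=\min\{c_u^i: k\le u\le t,\ (i,u)\text{ open}\}.$$

We price the items by the usual recursion for Leontief substitution systems (see Veinott (1969) for such models). Set $\pi_{k-1}^r(\theta)=a^r$ and

$$\pi_t^r(\theta)=\min\bigg\{\pi_{t-1}^r(\theta),\ \min_{i\in O(r):\,(i,t)\text{ open}}\frac{\bar c_t^i(\theta)+\sum_h\rho^{i,h}\pi_t^h(\theta)}{\sigma^i}\bigg\}. \tag{6}$$

The recursion is well defined because the structure is acyclic. Induction gives the following property.

**Property 1.** *The price $\pi_t^r(\theta)$ lies in $[0,a^r]$ and is non-increasing in both $t$ and $\theta$.*

Finally, let

$$\Pi(\theta)=\sum_{t=k}^T\pi_t(\theta)\cdot d_t,\qquad \beta=\min_{\theta\ge0}\{\theta+\Pi(\theta)\}. \tag{7}$$

The minimum is attained at zero or at an entry of $b$, so $\beta$ is computable in polynomial time.

**Theorem 2.** *For all $k$ and all $a,b,c\ge0$, the following Threshold Inequality is valid for the MLFP:*

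$$a\cdot s_{k-1}+c\cdot x+b\cdot y\ \ge\ \beta. \tag{8}$$

*Indeed, every point of $X_k$ satisfies*

$$a\cdot s_{k-1}+c\cdot x+\max_{i,t}\,b_t^iy_t^i\ \ge\ \beta. \tag{9}$$

*If each $c_t^i$ is non-increasing in $t$, for example if $c=0$, then $\beta$ is the largest constant for which (9) holds on $X_k$.*

**Proof.** Take a point of $X_k$ and let $\theta=\max b_t^iy_t^i$. Every pair with $x_t^i>0$ is open. Weighting (1) by the prices at $\theta$ gives

$$\Pi(\theta)=\sum_{t=k}^T\pi_t\cdot(s_{t-1}-s_t)+\sum_{t=k}^T\sum_i\Big(\sigma^i\pi_t^{o(i)}-\sum_h\rho^{i,h}\pi_t^h\Big)x_t^i .$$

The first sum is at most $a\cdot s_{k-1}$ by Property 1. The second is at most $c\cdot x$ by (6), since $\bar c\le c$. Adding $\theta$ proves (9), and (8) follows.

If $c$ is non-increasing in time, then $\bar c=c$ on open pairs. Choose a minimizer $\theta$ in (7) and set up exactly the open pairs. Supply each demand by following minimizers in (6) recursively: either carry the item over from the previous period, or run the minimizing task and supply its inputs. Requirements that reach period $k-1$ form the opening stock. This gives a point of $X_k$ with $a\cdot s_{k-1}+c\cdot x=\Pi(\theta)$ and $\max b_t^iy_t^i\le\theta$. ■

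**Proof of Theorem 1.** Let $b$ and $c$ be the coefficients of $y$ and $x$ in (4). Given $\theta$, let $u\in[k,l+1]$ be the first period with $D_{u,l}\le\theta$, where $D_{l+1,l}=0$. Every open pair $(i,t)$ with $t<u$ has $c_t^i=\gamma_i$, and hence $\bar c_t^i=\gamma_i$. By induction in (6), $\pi_t(\theta)=a$ for $t<u$. Therefore

$$\theta+\Pi(\theta)\ge D_{u,l}+D_{k,u-1}=D_{k,l},$$

and so $\beta\ge D_{k,l}$. ■

**Example 2.** The class (8) is strictly stronger than (4). Let task 2 purchase item 2, and let task 1 turn it into item 1, with all quantities and processing times equal to 1. Let $T=2$, $C_t=2$ and $s_0=0$. The only demand is $d_2^1=1$. The threshold inequality with $k=1$, $a=(1,1)$, $c=0$, $b_1^2=b_2^1=1$ and $b=0$ elsewhere is $y_1^2+y_2^1\ge1$. It cuts off the point

$$x_1^1=x_1^2=x_2^2=y_1^1=y_2^2=1,\qquad y_1^2=\tfrac12,\qquad x_2^1=y_2^1=0 .$$

This point satisfies every inequality (4). Only $l=2$ matters. For $k=2$, the stock term equals the right-hand side $a^1$. For $k=1$, the pairs $(1,1)$ and $(2,2)$ contribute at least $\max\{0,a^1-a^2\}+\min\{a^1,a^2\}=a^1$.

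### 3.3. A formulation that implies all threshold inequalities

For each positive demand $d_\tau^g$, form a tree whose nodes are the chains starting at $g$. The parent of a chain is obtained by deleting its last element. An *item node* $v$ ends in an item $r(v)$, and a *task node* $p$ ends in a task $i(p)$. We write $\mathrm{ch}(\cdot)$ for the set of children.

Define positive multipliers as follows. The root has $\mu_v=d_\tau^g$. A child $p$ of $v$ has $\mu_p=\mu_v/\sigma^{i(p)}$. A child $v'$ of $p$ has $\mu_{v'}=\mu_p\rho^{i(p),r(v')}$.

We introduce three sets of non-negative variables:

- $z_{p,t}$ is the fraction of the demand for which the task at $p$ is run in period $t$;
- $w_{v,t}$ is the fraction for which the item at $v$ is in stock at the end of period $t$, where $0\le t\le T$ and $w_{v,T}=0$;
- $u_{j,t}^i$ is the amount of the setup $y_t^i$ needed by the subtree at node $j$. It is the constant zero if that subtree has no node ending in $i$.

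For an item node $v$ with parent $p$, let $\hat z_{v,t}=z_{p,t}$. For the root of the tree of $d_\tau^g$, let $\hat z_{v,t}$ be 1 if $t=\tau$ and 0 otherwise. The *sum–max formulation* is

$$w_{v,t-1}+\sum_{p\in\mathrm{ch}(v)}z_{p,t}=w_{v,t}+\hat z_{v,t}, \tag{10}$$

$$\sum_{v:\,r(v)=r}\mu_vw_{v,t}\le s_t^r,\qquad \sum_{p:\,i(p)=i}\mu_pz_{p,t}\le x_t^i, \tag{11}$$

$$u_{v,t}^i=\sum_{p\in\mathrm{ch}(v)}u_{p,t}^i,\qquad u_{p,t}^{i(p)}=z_{p,t},\qquad u_{p,t}^i\ge u_{v',t}^i\quad(v'\in\mathrm{ch}(p)), \tag{12}$$

$$u_{v,t}^i\le y_t^i\qquad\text{for every root }v. \tag{13}$$

The sums in (11) extend over all trees, and the stock constraint includes $t=0$.

Constraints (10) and (11) describe a multicommodity flow on the unfolded structure. The strength needed for flexible sequences comes from (12). Alternative recipes serve disjoint fractions of a demand, so their needs for a setup add up. The inputs of one recipe serve the same fraction, so they may share a setup.

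The analysis uses a splitting property. For sequences indexed by an interval of integers, write $\nu\preceq\Phi$ if $\sum_{q'\ge q}\nu(q')\le\Phi(q)$ for every $q$.

**Property 2.** *Let $\Phi_1,\dots,\Phi_m$ be non-negative and non-increasing, and let $\nu\ge0$ satisfy $\nu\preceq\sum_j\Phi_j$. Then $\nu=\sum_j\nu_j$ for some $\nu_j\ge0$ with $\nu_j\preceq\Phi_j$.*

**Proof.** Assign the entries in decreasing order of $q$. At index $q$, the room left for $j$ is $\Phi_j(q)-\sum_{q'>q}\nu_j(q')$. It is non-negative because $\Phi_j$ is non-negative and non-increasing. The total room is at least $\nu(q)$, so $\nu(q)$ can be distributed. ■

The next theorem is our main result.

**Theorem 3.** *The sum–max formulation has $O(LPT^2+nT)$ variables and constraints, and it has the following properties.*

*(i) Every point of $X_1$, and hence every MLFP plan, extends to a solution of (10)–(13).*

*(ii) Every non-negative solution of (10)–(13) satisfies (8) for all $k$ and all $a,b,c\ge0$.*

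**Proof.** The trees have at most $PT$ nodes in total, and each task node has fewer than $2L$ proper ancestors. Hence there are $O(LPT)$ pairs $(j,i)$ for which $u_{j,t}^i$ is a variable. The size bound follows.

*Part (i).* Let

$$W_t^r=s_{t-1}^r+\sum_{i\in O(r)}\sigma^ix_t^i=s_t^r+\sum_i\rho^{i,r}x_t^i+d_t^r .$$

Process each item after all items made from it. For each item, process $t=T,\dots,1$. On reaching $(r,t)$, the values $e_v=w_{v,t}+\hat z_{v,t}$ are known for all $v$ with $r(v)=r$. The instances of (11) already established give $\sum_{v:r(v)=r}\mu_ve_v\le W_t^r$. Set

$$w_{v,t-1}=e_v\,\frac{s_{t-1}^r}{W_t^r},\qquad z_{p,t}=e_v\,\frac{\sigma^{i(p)}x_t^{i(p)}}{W_t^r}\quad(p\in\mathrm{ch}(v)).$$

If $W_t^r=0$, then every $e_v$ is zero, and we set these variables to zero. In either case (10) holds, as does (11) for $s_{t-1}^r$ and for $x_t^i$ with $i\in O(r)$.

Let $u$ be the least non-negative solution of (12). Summing (10) over $t$ gives $\sum_{p\in\mathrm{ch}(v)}\sum_tz_{p,t}\le\sum_t\hat z_{v,t}$. Induction from the leaves then gives

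$$u_{p,t}^i\le\sum_{t'}z_{p,t'},\qquad u_{v,t}^i\le\sum_{t'}\hat z_{v,t'}.$$

Thus $u_{v,t}^i\le1$ at each root, which is (13) when $y_t^i=1$. If $y_t^i=0$, then $x_t^i=0$. Hence $z_{p,t}=0$ whenever $i(p)=i$, and all the $u_{j,t}^i$ vanish.

*Part (ii).* We may assume $\beta>0$. We use only the trees with demand period at least $k$. The idea is to cut $[0,\beta]$ into slices, pass the slices down the trees, and charge each piece to stock, production or a setup.

*Step 1: slices.* Let $0=\theta_0<\dots<\theta_Q=\beta$, where the intermediate values are the distinct entries of $b$ in $(0,\beta)$. Slice $q\in[0,Q-1]$ has thickness $\Delta(q)=\theta_{q+1}-\theta_q$. In slice $q$, the words open and closed refer to the threshold $\theta_q$. A pair closed in slice $q$ has $b_t^i\ge\theta_{q+1}$, so

$$\sum_{q:\,(i,t)\text{ closed in }q}\Delta(q)\le b_t^i. \tag{14}$$

*Step 2: deadlines.* At a root $v$, let $\tau_v(q)$ be its demand period. For $p\in\mathrm{ch}(v)$, let $\tau_p(q)$ be the last $t\in[k,\tau_v(q)]$ such that $(i(p),t)$ is open in slice $q$. If such a period exists, call $q$ *live* at $p$. Otherwise let $\tau_p(q)=k-1$. For $v'\in\mathrm{ch}(p)$, let $\tau_{v'}=\tau_p$.

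All deadlines are non-decreasing in $q$, so the slices live at $p$ form a final interval. Define

$$\Phi_v(q)=\mu_v\,\pi_{\tau_v(q)}^{r(v)}(\theta_q),\qquad \Psi_p(q)=\mu_p\,\bar c_{\tau_p(q)}^{\,i(p)}(\theta_q),$$

the latter for live $q$ only. Both sequences are non-increasing. For $p\in\mathrm{ch}(v)$ and $q$ live at $p$, Property 1 and (6) give

$$\Phi_v(q)\le\Psi_p(q)+\sum_{v'\in\mathrm{ch}(p)}\Phi_{v'}(q). \tag{15}$$

*Step 3: weights.* By (7),

$$\sum_{q'\ge q}\Delta(q')=\beta-\theta_q\le\Pi(\theta_q)=\sum_{v\text{ root}}\Phi_v(q).$$

Property 2 therefore splits $\Delta$ into sequences $\nu_v\preceq\Phi_v$, one for each root.

Suppose that $\nu_v\preceq\Phi_v$ has been defined. Give every $p\in\mathrm{ch}(v)$ the weight $\nu_p=\nu_v$. By (15) and Property 2, on the slices live at $p$ there is a non-negative splitting

$$\nu_p=\kappa_p+\sum_{v'\in\mathrm{ch}(p)}\nu_{v'},\qquad \kappa_p\preceq\Psi_p,\qquad \nu_{v'}\preceq\Phi_{v'}. \tag{16}$$

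On the other slices, set $\kappa_p$ and $\nu_{v'}$ to zero. Since $\Phi_{v'}$ is non-negative and non-increasing, $\nu_{v'}\preceq\Phi_{v'}$ holds on all slices, and the construction continues down the tree.

*Step 4: telescoping.* Fix $q$. Let $Z_v=\sum_{t=k}^{\tau_v(q)}\hat z_{v,t}$, which equals 1 at a root. For $p\in\mathrm{ch}(v)$, write

$$\sum_{t=k}^{\tau_v(q)}z_{p,t}=A_p(q)+B_p(q),$$

where $A_p(q)$ collects the periods in which $(i(p),t)$ is open and $B_p(q)$ those in which it is closed. Summing (10) over $[k,\tau_v(q)]$ gives

$$Z_v\le w_{v,k-1}+\sum_{p\in\mathrm{ch}(v)}\big(A_p(q)+B_p(q)\big). \tag{17}$$

If $q$ is not live at $p$, then $A_p(q)=0$. In all cases $A_p(q)\le Z_{v'}$ for $v'\in\mathrm{ch}(p)$. By (16),

$$\nu_p(q)A_p(q)\le\kappa_p(q)A_p(q)+\sum_{v'\in\mathrm{ch}(p)}\nu_{v'}(q)Z_{v'}.$$

Multiply (17) by $\nu_v(q)$, apply this bound, and sum over $v$. The terms $\nu_v(q)Z_v$ cancel except at the roots, where they total $\Delta(q)$. Summing over $q$ yields

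$$\beta\le\sum_{q,v}\nu_v(q)w_{v,k-1}+\sum_{q,p}\kappa_p(q)A_p(q)+\sum_{q,p}\nu_p(q)B_p(q). \tag{18}$$

*Step 5: charging.* We have $\sum_q\nu_v(q)\le\Phi_v(0)\le\mu_va^{r(v)}$. By (11), the first sum in (18) is at most $a\cdot s_{k-1}$.

In the second sum, fix $(p,t)$ and let $q$ be the first slice for which $z_{p,t}$ occurs in $A_p(q)$, if there is one. In that slice, $(i(p),t)$ is open and $t\le\tau_p(q)$. The total coefficient of $z_{p,t}$ is thus at most

$$\sum_{q'\ge q}\kappa_p(q')\le\Psi_p(q)\le\mu_pc_t^{i(p)}.$$

By (11), the second sum is at most $c\cdot x$.

For the third sum, we claim that every node $j$ satisfies

$$\sum_{p\text{ in the subtree at }j,\ i(p)=i}\nu_p(q)z_{p,t}\le\nu_j(q)\,u_{j,t}^i. \tag{19}$$

We use (12) and induction from the leaves.

- At an item node, the children have the same weight as $j$, and their $u$-values sum to $u_{j,t}^i$.
- At a task node ending in $i$, acyclicity excludes another occurrence of $i$ below, so equality holds.
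- At any other task node, the weights of the children sum to at most $\nu_j(q)$, and each of their $u$-values is at most $u_{j,t}^i$.

Summing (19) over the roots and using (13) gives $\sum_{p:i(p)=i}\nu_p(q)z_{p,t}\le\Delta(q)y_t^i$. Only closed pairs occur in $B_p(q)$. By (14), the third sum is at most $b\cdot y$. Hence (18) implies (8). ■

For a fixed number of levels, the condition on $c$ in Theorem 2 can be removed at the cost of a larger polynomial.

**Corollary 1.** *The MLFP has an LP relaxation of size $(nT)^{O(L)}$ with the following property. Whenever $a,b,c\ge0$ and (9) holds on $X_k$ with right-hand side $\beta'$, the relaxation implies $a\cdot s_{k-1}+c\cdot x+b\cdot y\ge\beta'$.*

**Proof.** For each $k$, form a one-period system with items $(r,t)$ and tasks $(i,t)$ for $t\ge k$. Add carry-over tasks that turn a unit of $(r,t)$ into a unit of $(r,t+1)$. An MLFP plan gives a point of the uncapacitated relaxation of this system. The carry-over tasks are set up and are run $s_t^r$ times. The opening stock is $s_{k-1}^r$ for $(r,k)$ and zero for the other items. Impose (10)–(13) for each such system, with its variables identified in this way.

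A chain of the new system is described by an original chain, a starting period, and the carry-over steps after each item. Hence there are at most $2PT^{L+2}$ chains and at most $L+T$ levels, which gives the size bound.

Give item $(r,t)$ the weight $a^r$, and give the carry-over tasks $b=c=0$. The prices of the new system then obey (6) with $c$ in place of $\bar c$. The construction at the end of the proof of Theorem 2 shows that the resulting right-hand side is at least $\beta'$. Theorem 3 completes the proof. ■

## 4. Multi-machine and multi-output MLFP

### 4.1. Multiple machines

With a set $\mathcal M$ of machines, the variables $x$ and $y$ and the coefficients $b$ and $c$ are indexed by triples $(i,m,t)$. Each triple is open or closed according to its own coefficient. In (6) and in the deadlines, a pair $(i,t)$ counts as open if one of its triples is open. The value $\bar c_t^i$ is the minimum over the open triples of task $i$ in periods $k,\dots,t$.

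Give $z$ and $u$ a machine index. Sum $z$ over machines in (10), and impose (12), (13) and the production part of (11) for each machine. The proofs of Theorems 2 and 3 then give the validity of (8) and both parts of Theorem 3, with $A_p$ and $B_p$ collecting open and closed triples. The size grows by a factor of at most $|\mathcal M|$. The derivation of (5) now yields the multi-machine echelon inequalities of Begnaud *et al.* (2009).

### 4.2. Multiple outputs

Begnaud *et al.* (2009) ask for an extension to tasks with several outputs. Inequality (4) provides one, even in the presence of cycles. If task $i$ yields $\sigma^{i,r}$ units of each item $r$, define

$$\gamma_i=\max\Big\{0,\sum_ra^r(\sigma^{i,r}-\rho^{i,r})\Big\}.$$

The argument of Barany *et al.* (1984) proves validity. Let $u$ be the first period in which a pair of $\bar S$ is set up, with $u=l+1$ if there is none. Weighting the balance equations of periods $k,\dots,u-1$ by $a$ shows that the first two terms of (4) total at least $D_{k,u-1}$. The third term is at least $D_{u,l}$. We do not claim Theorems 2 and 3 in this setting.

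## 5. Complexity results

We return to the model of Section 2. The first result explains why we impose the inequalities through a formulation instead of a separation routine.

**Theorem 4.** *It is NP-hard to decide whether a point of the LP relaxation of (1)–(3) violates an inequality (4), even if $T=1$ and $L=2$. The same holds for (8).*

**Proof.** Take a vertex cover instance with edge set $E\neq\emptyset$, no isolated vertices, and bound $K$. Create an item and a purchase for each vertex. For each edge, create a task that makes an end item from its two endpoints. All quantities and processing times are 1. Let $s_0=0$ and $C_1=(K+3)|E|$, and demand one unit of the end item.

Set $x=y=1$ for each edge task. For each purchase, let $x$ be the degree of the vertex and let $y=1/(K+1)$. With the surplus kept as final stock, this point lies in the LP relaxation.

Suppose that a cover of size at most $K$ exists. Give weight 1 to the end item and the cover, and weight 0 to the other items. With $S=\emptyset$, inequality (4) says that the setups of the cover sum to at least 1. It is violated, and so is the threshold inequality with the same coefficients.

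Suppose that no such cover exists, and take any $a,b,c\ge0$. Let $\theta^*$ be the least threshold at which some edge task and both its purchases are open. For $\theta<\theta^*$, the closed tasks include an edge task or the purchases of a cover, so their $y$-values sum to at least 1. Integrating over $\theta$ gives $b\cdot y\ge\theta^*$. Since every $x$-value is at least 1, (6) gives $\Pi(\theta^*)\le c\cdot x$. Hence every inequality (8) holds, and so does every inequality (4). ■

We next show that the size in Theorem 3 cannot be substantially reduced. An *LP relaxation* is any linear system, possibly with additional variables, to which every feasible plan extends.

**Theorem 5.** *There are constants $c_0,C_0>0$ such that the following holds for all integers $\lambda\ge1$, $L\ge C_0\lambda^2$ and $n\ge L^{C_0}$. There is a one-period instance, with at most $n$ items and tasks and at most $L$ levels, for which every LP relaxation that implies the inequalities (4) with right-hand sides divided by $\lambda$ has at least $n^{c_0L/\lambda^2}$ inequalities.*

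The proof uses a published lifting theorem. A *term* is a conjunction of Boolean variables and their negations. For $f:\{0,1\}^m\to\mathbb R_+$, let $\deg_+f$ be the least positive integer $d$ such that $f$ is a non-negative combination of terms with at most $d$ variables each. Let $\deg f$ be its degree as a multilinear polynomial, and let $\bar f$ be its mean.

**Lifting theorem** (Kothari *et al.*, 2017, Theorem 1.7 of the arXiv version, applied to $f/\bar f$). *There are constants $c_1,C_1>0$ with the following property. For every power of two $M\ge m^{C_1}$, there is a map $\phi:[M]^2\to\{0,1\}$ such that, for every non-zero $f:\{0,1\}^m\to\mathbb R_+$, the matrix*

$$\Big(f\big(\phi(\xi_1,\eta_1),\dots,\phi(\xi_m,\eta_m)\big)\Big)_{\xi,\eta\in[M]^m}$$

*has non-negative rank at least $M^{c_1(\deg_+(f+\bar f/m)-8\deg f)}$.*

We apply it to a function defined on a layered graph. Let $J=64\lambda$, let $K\ge J$ be an integer, and put

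$$\omega=\lceil\log_2(J^4K)\rceil,\qquad H=(J+2)K .$$

Then $2\omega\le10\log_2K+2\le K$.

The graph has layers $0,\dots,H$. The nodes of layer $h$ are the bit strings of length $\min\{h,\omega\}$. Outside the last layer, a node has two children, obtained by appending a bit and keeping at most the last $\omega$ bits. A *path* runs from the root to layer $H$. We identify it both with its string of $H$ bits and with its node set.

For a node set $Z$, let $V(Z)$ count the nodes of $Z\cup\{\text{root}\}$ that have no child in $Z$. Then $V\ge1$, and $V$ has degree at most 3 in the indicator variables of $Z$. If $Z$ is a union of paths, $V(Z)$ is the number of their distinct last nodes.

**Property 3.** *With $\varepsilon=1/(2\lambda)$, we have $\deg_+(V-\varepsilon)>K/(4J)$.*

The proof compares the number of paths with the number of pairs of paths. Göös *et al.* (2018) use such a count for parity constraints, following Rothvoß (2017), and Göös *et al.* (2022) prove related bounds for finding sinks in acyclic graphs. We need a bound that is linear in the depth, which the present graph provides.

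**Proof.** Suppose that $V-\varepsilon$ is a non-negative combination of terms with at most $K/(4J)$ variables each. Each term requires some nodes and forbids others. Its coefficient is its *weight*.

Let $\ell\ge0$ be uniform on $K$ consecutive integers. We use two ways of drawing a path from fixed paths $F$ and $G$:

- (a) take the first $\ell$ bits of $G$, followed by fresh random bits;
- (b) take the first $\ell$ bits of $F$, then $\omega$ fresh bits, and then the bits of $G$ in the remaining positions.

In both cases the new path visits a given node outside $F\cup G$ with probability at most $2/K$. To see this, fix $\ell$ and let $j$ be the number of fresh bits among those that determine the path's node in the relevant layer. The probability is zero if $j=0$, and at most $2^{-j}$ otherwise. In (a), each $j\in[1,\omega-1]$ arises for at most one $\ell$, and $2^{-\omega}\le1/K$. In (b), each $j\ge1$ arises for at most two values of $\ell$. Averaging over $\ell$ gives the bound. Consequently, for any term true on $F\cup G$,

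$$\Pr[\text{the new path visits a node forbidden by the term}]\le\frac1{2J}. \tag{20}$$

Call a node *low* if its layer exceeds $JK$. Call a term *anchored* at $(F,G)$ if it is true on $F\cup G$ and requires both a low node of $F\setminus G$ and a low node of $G\setminus F$.

*Step 1: two paths.* Let $F$ and $G$ have different last nodes. The terms true on $F\cup G$ have total weight $2-\varepsilon$. Draw $F'$ by (b), with $\ell\in[JK,(J+1)K-1]$. It agrees with $F$ through layer $JK$. It ends at the last node of $G$, because $\ell+2\omega\le H$. Hence the terms true on $F'\cup G$ have total weight $1-\varepsilon$.

Consider a term that is true on $F\cup G$ and requires no low node of $F\setminus G$. By (20), it is true on $F'\cup G$ with probability at least $1-1/(2J)\ge1-\varepsilon/4$. Such terms therefore have total weight at most

$$\frac{1-\varepsilon}{1-\varepsilon/4}\le1-\frac{3\varepsilon}4 .$$

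The same holds with $F$ and $G$ exchanged. The anchored terms thus have total weight at least $2-\varepsilon-2(1-3\varepsilon/4)=\varepsilon/2$.

*Step 2: many paths.* Draw $F_J$ uniformly. For each $j<J$, independently draw $F_j$ from $F_J$ by (a), with $\ell_j$ uniform on $[(j-1)K,jK-1]$. Let $Z=\bigcup_jF_j$. For $i<j$, let $\Lambda_{ij}$ be the total weight of the terms that are anchored at $(F_i,F_j)$ and true on $Z$.

Fix $i<j$ and $e\notin\{i,j\}$, and put $\ell=\ell_{\min\{e,j\}}$. The path $F_i$ copies $F_j$ through position $\ell_i$, and $F_e$ copies $F_j$ through position $\ell$. Given all the cut positions, the remaining bits of these two paths and the bits of $F_j$ are independent and uniform. Moreover, $\ell$ is independent of $\ell_i$. Hence, conditional on $(F_i,F_j)$, the path $F_e$ is drawn from $F_j$ by (a).

By (20) and a union bound, a term anchored at $(F_i,F_j)$ is true on $Z$ with conditional probability at least $1/2$. Also, $F_i$ and $F_j$ meet in any given low layer with probability $2^{-\omega}$. In particular, their last nodes differ with probability at least $1/2$. Step 1 now gives $\mathbb E\Lambda_{ij}\ge\varepsilon/8$, and so

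$$\mathbb E\sum_{i<j}\Lambda_{ij}\ge\binom J2\frac\varepsilon8=2(J-1).$$

If no two paths share a low node, each term is anchored at no more than one pair, and $\sum\Lambda_{ij}\le V(Z)\le J$. Some two paths share a low node with probability at most $\binom J2\,2K\,2^{-\omega}\le J^{-2}$. In that event $\sum\Lambda_{ij}\le J^2$, because each $\Lambda_{ij}\le2$. The expectation is therefore at most $J+1<2(J-1)$, a contradiction. ■

**Proof of Theorem 5.** Take $K=\lfloor(L-1)/(J+2)\rfloor$, and let $M$ be the largest power of two not exceeding $n^{1/4}$. For $C_0$ large enough, $K\ge192J$ and $K/J=\Omega(L/\lambda^2)$. The graph has $n_0\le(H+1)2^\omega\le2L^6$ nodes.

The instance follows the generation problem of Raz and McKenzie (1999). Create $M$ items $(v,1),\dots,(v,M)$ for each non-root node $v$. Create one item for the root, with demand 1. Items in the last layer are purchased. Every other item has one task for each choice of an item at each of the two children of its node, and these two items are the inputs. All quantities and processing times are 1, $s_0=0$, and the capacity is $2^L$. There are $H+1\le L$ levels and at most $2n_0M^3\le n$ items and tasks.

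Regard $f=V-1/\lambda$ as a function of $m=2\lambda n_0$ variables by adding dummy variables. It is non-negative and non-zero, and $\bar f/m\le1/(2\lambda)$. Adding a non-negative constant cannot increase $\deg_+$, so Property 3 gives $\deg_+(f+\bar f/m)>K/(4J)$. For $C_0$ large enough, $M\ge m^{C_1}$. The matrix in the lifting theorem then has non-negative rank at least

$$M^{c_1(K/(4J)-24)}\ge M^{c_1K/(8J)}=n^{\Omega(L/\lambda^2)}. \tag{21}$$

For a row $\xi$, select the root item and the items $(v,\xi_v)$. At each node, set up the one task that makes its selected item from the selected items of its children. Run this task once for each directed route from the root to that node. The total number of runs is less than $2^{H+1}$, so the plan is feasible.

For a column $\eta$, give weight 1 to the root item and weight $\phi(j,\eta_v)$ to item $(v,j)$. Then $N(a)$ consists of the tasks whose output has weight 1 and whose inputs all have weight 0. With $S=\emptyset$, the weakened inequality (4) reads

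$$\sum_{i\in N(a)}y_1^i\ge1/\lambda .$$

Its slack at plan $\xi$ is exactly the $(\xi,\eta)$ entry of the matrix.

We finish with the factorization argument of Yannakakis (1991). Suppose that a relaxation with $I$ inequalities implies all these cuts. By Farkas' lemma, the slack of each cut is, on the relaxation, a non-negative constant plus a non-negative combination of the $I$ slacks. Evaluating at extensions of the plans $\xi$ shows that the matrix has non-negative rank at most $I+1$. The theorem follows from (21). ■

The proof shows that any smaller relaxation has a bound below $1/\lambda$ for some 0/1 setup costs for which the sum–max formulation gives at least 1. Taking $\lambda=1$ and $L=\lfloor n^{1/C_0}\rfloor$ shows that general structures of unrestricted depth can require size $2^{n^{\Omega(1)}}$.

## 6. Conclusions and future extensions

For acyclic systems with single-output tasks, we extended the echelon inequalities to a class with arbitrary non-negative coefficients. One LP implies the whole class although separation is NP-hard. The worst-case dependence of its size on the number of levels is optimal up to a constant factor in the exponent.

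Several questions remain. We have not tested the formulation numerically, and we have not characterized the threshold inequalities that define facets. The inequalities use neither the integrality of the runs nor the shared capacity, so they do not replace rounding or capacity-based cuts. It would also be useful to know whether Theorem 3 extends to inequalities that count the two largest setup terms, or to tasks with several outputs.
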